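# How Many Dimensions Does the Divergence Score Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The divergence score of Kamiński, Prałat and Théberge rates an embedding of a graph by how well the associated Geometric Chung-Lu model reproduces the edge densities within and between communities. The model has one parameter, an exponent $\alpha$, which is tuned over an interval $[0,A]$. One use of the score is to choose the dimension of the embedding.

When a low-dimensional embedding scores poorly, it is unclear whether the algorithm or the dimension is at fault. We therefore ask for the least dimension in which *some* embedding scores well.

We show that for $A\ge2$ and $\ell$ large communities of comparable size the answer is $\ell^{2/A+o(1)}$, however the communities are connected. It is $\Theta(\ell^{2/A})$ if $A$ is not an integer. With a non-integer exponent the model approximates every pattern of densities, even a bipartite one, in a dimension independent of the number of vertices. With an integer exponent this fails already for four parts. We also find the order of the largest number of low-degree triangles that the model can produce.

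## 1 Introduction

Graph embeddings turn the vertices of a network into vectors, to which standard tools of data analysis can be applied. There are many embedding algorithms, and each can be run in many dimensions. To choose among the outputs without labelled data, Kamiński, Prałat and Théberge [1] introduced the *divergence score*. It compares the edge densities of a clustered graph with those of a random graph built from the embedding, the Geometric Chung-Lu (GCL) model. Their framework has since been extended to directed graphs [2] and used to benchmark algorithms [3, 4]. In the experiments of [3], scores generally improve with the dimension, and dimensions 4 and 8 are too small for the real networks tested.

The dimension needed to represent community structure has been studied for other edge models. Seshadhri, Sharma, Stolman and Goel [5] proved that a truncated dot-product model needs dimension $\Omega(n/\log^2 n)$ to produce $\Omega(n)$ triangles on vertices of bounded degree. Chanpuriya, Musco, Sotiropoulos and Tsourakakis [6] showed that factorizations which are not positive semidefinite avoid this bound. Stolman, Levy, Seshadhri and Sharma [7] showed that linearly many small communities require linear dimension for Gram matrices, but only logarithmic dimension for softmax models. These results do not cover the GCL model, in which the kernel depends on the diameter of the embedding and the vertex weights are defined implicitly. To our knowledge, the best attainable divergence score has not been studied.

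Consider a graph with $\ell$ communities. How large must $k$ be before some embedding in $\mathbb R^k$ has a small score? We prove that the answer is a power of $\ell$, set by the largest exponent that the framework may try. For the range $0\le\alpha\le10$ used in [1], it is $\ell^{1/5+o(1)}$. If the exponent is unrestricted and every community keeps half of its degree inside, one dimension suffices. Thus the dimension that the score demands depends on the tuning range as well as on the graph.

We recall the framework in Section 2 and state the results in Section 3. Section 4 describes embeddings that attain the threshold, and Section 5 lists open problems. The threshold is proved in Appendix A and the other results in Appendix B.

## 2 The Framework

Let $G=(V,E)$ be a graph on $n$ vertices with degrees $w_u\ge1$. The *volume* of a vertex is $\pi_u=w_u/(2|E|)$, and $\pi_{\max}=\max_u\pi_u$. We fix a partition of $V$ into communities $C_1,\dots,C_\ell$ with volumes $\rho_i=\sum_{u\in C_i}\pi_u$.

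### 2.1 Geometric Chung-Lu Model

Let $\mathcal E:V\to\mathbb R^k$ be an embedding with Euclidean distances $d_{uv}$ and diameter $d_{\max}>0$. For $\alpha\ge0$ put
$$g_{uv}=(1-d_{uv}/d_{\max})^\alpha,\qquad P_{uv}=x_ux_vg_{uv}\ \ (u\ne v),\qquad P_{uu}=0,$$
where the weights $x_u>0$ satisfy $\sum_vP_{uv}=\pi_u$ for all $u$. In the GCL model, pairs are independent and the expected number of edges between $u$ and $v$ is $2|E|P_{uv}$. The kernel in [1] also involves the minimum distance. This only multiplies $g$ by a constant, which the weights absorb.

By [1, Appendix A], the weights exist for any symmetric kernel that is positive off the diagonal, provided that the largest degree is less than the sum of the others. Here $g$ vanishes on diametral pairs when $\alpha>0$. Our lower bounds apply whenever the weights exist, and we prove that they exist in all our constructions.

### 2.2 Divergence Score

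Let $c_i$ be the fraction of edges inside $C_i$, and $c_{i,j}$ the fraction between $C_i$ and $C_j$. These numbers form a probability vector $\mathbf c$, and $\mu=1-\sum_ic_i$ is the fraction of external edges. The corresponding expected fractions $b_i,b_{i,j}$ in the model form a vector $\mathbf b$.

We also use the symmetric matrices $\Gamma$ and $B$ given by
$$\Gamma_{ii}=c_i,\qquad \Gamma_{ij}=c_{i,j}/2,\qquad B_{ij}=\sum_{u\in C_i,\,v\in C_j}P_{uv}.$$
Both have row sums $\rho_i$, and $\|B-\Gamma\|_1=\|\mathbf b-\mathbf c\|_1$, where the norm is taken entrywise.

Let $\Delta_\alpha\in[0,1]$ be the Jensen–Shannon divergence between $\mathbf c$ and $\mathbf b$, in bits. The *divergence score* is $\inf_{0\le\alpha\le A}\Delta_\alpha$.

*Note:* This $\Delta_\alpha$ is the default in [2]. The formula in [1] averages an internal and an external term, and equals $\Delta_\alpha/2$ if the two parts are not renormalized. The renormalized variant is discussed in Appendix A.1.

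If $H$ is the binary entropy, then $\Delta_\alpha=\sum_e\frac{c_e+b_e}{2}\big(1-H(\frac{c_e}{c_e+b_e})\big)$, summed over all coordinates $e$. The standard bounds $2\min(p,1-p)\le H(p)\le2\sqrt{p(1-p)}$ (see [8]) give
$$1-\sum_e\sqrt{c_eb_e}\ \le\ \Delta_\alpha\ \le\ \tfrac12\|\mathbf b-\mathbf c\|_1.\tag{1}$$

## 3 Results

Throughout, we write
$$\beta=\beta(\alpha)=\max(1,\alpha/2),\qquad R=R(k,\alpha)=2^\alpha(k+2)^\beta.$$

### 3.1 The Threshold

In dimension $k$, the model can hold only $O(k^\beta)$ communities of comparable size.

**Theorem 1.** *For every graph, partition, embedding in $\mathbb R^k$ and $\alpha\ge0$, we have $\big(\sum_i\sqrt{b_i}\big)^2\le R$. Consequently,*
$$\Delta_\alpha\ \ge\ 1-\sqrt\mu-\sqrt{R\max_ic_i}.$$

Our main result says that for non-integer exponents this is the only obstruction. It assumes nothing about the densities $\mathbf c$. Let $\Lambda=\big(\sum_i\sqrt{\rho_i}\big)^2$ be the effective number of communities, so that $1\le\Lambda\le\ell$.

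**Theorem 2.** *Let $\alpha>0$ be a non-integer and let $0<\delta<1$. There is a constant $\kappa=\kappa(\alpha,\delta)$ with the following property. Every partitioned graph with $\pi_{\max}\le1/(\kappa\ell^2)$ has an embedding in dimension at most $\kappa\Lambda^{1/\beta}$ for which $\|\mathbf b-\mathbf c\|_1\le2\delta$, and hence $\Delta_\alpha\le\delta$.*

For regular graphs, the hypothesis reads $n\ge\kappa\ell^2$. Together the two theorems answer our question.

**Corollary 3.** *Fix $A>0$, $\mu_0<1$ and $0<\delta<1-\sqrt{\mu_0}$. Consider a sequence of partitioned graphs with*
$$\ell\to\infty,\qquad \mu\le\mu_0,\qquad \max_ic_i=O(1/\ell),\qquad \pi_{\max}=o(\ell^{-2}).$$
*Let $k^*$ be the least dimension of an embedding with score at most $\delta$.*

*(a) If $A\le2$, then $k^*=\Theta(\ell)$.*

*(b) If $A>2$ is not an integer, then $k^*=\Theta(\ell^{2/A})$.*

*(c) If $A>2$ is an integer, then $k^*=\ell^{2/A+o(1)}$.*

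*Proof.* Since $R$ increases with $\alpha$, Theorem 1 gives $R(k^*,A)=\Omega(\ell)$. This proves the lower bounds. For the upper bounds, apply Theorem 2 with any non-integer $\alpha\le A$ in (a), with $\alpha=A$ in (b), and with fixed non-integers $\alpha<A$ arbitrarily close to $A$ in (c). ∎

### 3.2 The Role of the Exponent

Theorem 2 is false for every positive integer exponent.

**Theorem 4.** *For every positive integer $\alpha$ there is $\delta>0$ with the following property. Suppose that $\ell=4$ and $c_{1,2},c_{3,4}\ge\frac12-\delta$. If an embedding in $\mathbb R^k$ has $\Delta_\alpha\le\delta$, then $R(k,\alpha)\ge\delta/\pi_{\max}$.*

For example, take a large regular graph made of two nearly bipartite halves of equal size, with few edges between the halves. A small $\Delta_{10}$ requires dimension $\Omega(n^{1/5})$, whereas a small $\Delta_{9.75}$ is attained in bounded dimension.

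For weak communities in the sense used in [1], every positive exponent works, and large exponents make the dimension irrelevant.

**Theorem 5.** *Let $0<\delta<1$. Suppose that $c_i\ge\rho_i/2$ for all $i$ and that $\pi_{\max}\le\delta^4/(6400\,\ell^2)$.*

*(a) Some embedding in the line has $\Delta_\alpha\le\delta$ for all sufficiently large $\alpha$.*

*(b) For every $\alpha>0$, some embedding in dimension $O_{\alpha,\delta}(\ell^{2/\beta})$ has $\Delta_\alpha\le\delta$.*

### 3.3 Triangles

Clustering in the GCL model is listed in [1] as a topic for further study. Our methods give a counterpart of the theorem of [5] that is tight up to a constant factor.

**Theorem 6.** *Let $\alpha>0$ and let $d\ge2$ be an integer. In a GCL model in $\mathbb R^k$, the expected number of triangles on vertices with $w_u\le d$ is at most $\frac23d^3R$. For all sufficiently large $k$, some model with all $w_u=d$ has $\Omega_\alpha(d^3k^\beta)$ triangles in expectation.*

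Thus the least dimension in which the model can produce $\Omega(n)$ triangles on vertices of bounded degree has order $n^{1/\beta}$.

### 3.4 Illustration

The constant $R$ is wasteful in small dimensions. For $k=2$ and $\alpha\le10$, we show in Appendix A.1 that it can be replaced by $264/\pi<85$. Consider a graph with $\mu=0.15$ whose internal edges are shared equally among 1000 communities. With $A=10$, every planar embedding of this graph has score at least
$$1-\sqrt{0.15}-\sqrt{85\cdot0.85/1000}>1/3.$$

## 4 The Construction

### 4.1 Intuition Behind the Construction

Suppose that $\alpha>2$. In $\mathbb R^k$ one can place polynomially many points at mutual distances $(1-O(k^{-1/2}))d_{\max}$. The kernel between two of them is $O(k^{-\alpha/2})$, so about $k^{\alpha/2}$ of them can be used with little interference.

Giving each pair of communities its own meeting point would take about $\ell^2$ points. To use only $\ell$, we give each community one *hub*, and let the other communities send vertices there in the right proportions. The difficulty is that the visitors of a hub would be linked to one another as well as to their hosts.

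We therefore replace each hub by a two-sided *gadget* in which almost all edges go between the sides. Such a gadget cannot exist for a positive semidefinite kernel. However, FitzGerald and Horn [9] showed that non-integer entrywise powers do not preserve positive semidefiniteness. Tensor powers amplify a small failure of this kind into an almost bipartite configuration.

### 4.2 Algorithm

Fix a non-integer $\alpha>0$ and let $\varepsilon=\delta^2/4$. All points will be unit vectors with non-negative coordinates, and the diameter will be $\sqrt2$. Two points with inner product $t$ then have kernel
$$f(t)=\big(1-\sqrt{1-t}\big)^\alpha,\qquad\text{where}\quad (t/2)^\alpha\le f(t)\le t^\alpha.\tag{2}$$

**Step 1:** Build the gadget (Lemma 10). It consists of unit vectors $t_a$ and weights $y_a>0$, indexed by two disjoint finite sets $\mathcal L$ and $\mathcal R$. With $W(\mathcal A,\mathcal B)=\sum_{a\in\mathcal A,\,b\in\mathcal B}y_ay_bf(\langle t_a,t_b\rangle)$, it satisfies
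$$W(\mathcal L,\mathcal R)=\tfrac12,\qquad W(\mathcal L,\mathcal L)+W(\mathcal R,\mathcal R)\le\varepsilon/2.\tag{3}$$
Put $\nu_a=W(\{a\},\mathcal R)$ for $a\in\mathcal L$ and $\nu_a=W(\{a\},\mathcal L)$ for $a\in\mathcal R$. Let $Y=\sum_ay_a$, and observe that $Y\ge1$.

*Note:* The gadget depends only on $\alpha$ and $\delta$.

**Step 2:** Choose unit vectors $h_1,\dots,h_\ell$, the hubs, in dimension $O_{\alpha,\delta}(\Lambda^{1/\beta})$ (Lemma 11) so that
$$\sum_{i\ne j}\sqrt{\rho_i\rho_j}\,\langle h_i,h_j\rangle^\alpha\le\frac{\varepsilon}{2Y^2}.\tag{4}$$

**Step 3:** For each hub $j$ and each index $a$, create a *site* $(j,a)$ at the point $h_j\otimes t_a$. Community $C_i$ is asked to send to this site the volume
$$m_{(j,a),i}=\begin{cases}\nu_a\Gamma_{ij}&\text{if }a\in\mathcal L,\\ \nu_a\rho_j&\text{if }a\in\mathcal R\text{ and }i=j,\\ 0&\text{otherwise.}\end{cases}\tag{5}$$

**Step 4:** Fill the sites greedily (Lemma 9). Put the leftover vertices at a spare site $*$, a unit vector in one new coordinate.

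*Note:* The embedding uses only the degrees, the partition and $\Gamma$. Individual edges play no other role.

## 5 Future Directions

The exponent of the threshold is now known for every $A$. For integer $A>2$, however, we have not removed the $o(1)$ in Corollary 3(c). A related problem is to fix a single integer $\alpha>2$ and consider weak communities of comparable size. For small $\delta$, the necessary dimension lies between the orders $\ell^{2/\alpha}$ and $\ell^{4/\alpha}$ by Theorems 1 and 5. We do not know the worst case.

The constant $\kappa$ in Theorem 2 is very large, so our embeddings show what is possible and are not meant for practical use. It would be useful to find small gadgets, and to measure how close standard algorithms come to the threshold.

Finally, our upper bounds need large communities. When $\ell$ is much larger than $\sqrt n$, a vertex may have to account for edges to many communities, and a different threshold may appear.

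## A Appendix — The Threshold

### A.1 Necessity

We start with a consequence of the usual trace–rank inequality (see [10]), which is also used in [5]. In the language of Leinster and Meckes [11], it bounds the maximum diversity of the similarity matrix $g$. Note that $g_{uu}=1$.

**Lemma 7.** *For all $y_u\ge0$ we have $\big(\sum_uy_u\big)^2\le R\sum_{u,v}y_uy_vg_{uv}$.*

*Proof.* Scale so that $d_{\max}=1$ and $\sum_uy_u=1$, and put $\tau_{uv}=1-d_{uv}^2\in[0,1]$. Since $\tau_{uv}=(1-d_{uv})(1+d_{uv})$,
$$g_{uv}\le\tau_{uv}^\alpha\le2^\alpha g_{uv}.\tag{6}$$
Expanding the squared distance shows that $\tau$ has rank at most $k+2$. The symmetric matrix $(\sqrt{y_uy_v}\,\tau_{uv})$ has trace 1, so the Cauchy–Schwarz inequality for its eigenvalues gives
$$\sum_{u,v}y_uy_v\tau_{uv}^2\ge\frac1{k+2}.$$
For $\alpha\le2$ use $\tau_{uv}^\alpha\ge\tau_{uv}^2$, and for $\alpha>2$ use Jensen's inequality. In both cases $\sum y_uy_v\tau_{uv}^\alpha\ge(k+2)^{-\beta}$, and (6) finishes the proof. ∎

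*Proof of Theorem 1.* Let $X_i=\sum_{u\in C_i}x_u$, and take any numbers $0\le Y_i\le X_i$. Independently for each $i$, choose a vertex $u_i\in C_i$, taking $u$ with probability $x_u/X_i$. For $i\ne j$,
$$Y_iY_j\,\mathbb E\,g_{u_iu_j}\le X_iX_j\,\mathbb E\,g_{u_iu_j}=B_{ij}.$$
Apply Lemma 7 with weight $Y_i$ on $u_i$ and weight zero elsewhere. Taking expectations gives
$$\Big(\sum_iY_i\Big)^2\le R\Big(\sum_iY_i^2+\sum_{i\ne j}B_{ij}\Big).\tag{7}$$
Since $g\le1$, we have $b_i\le X_i^2$ and may take $Y_i=\sqrt{b_i}$. The right side of (7) then equals $R$, which is the first claim.

In the sum $\sum_e\sqrt{c_eb_e}$, the internal coordinates therefore contribute at most $\sqrt{R\max_ic_i}$. The external ones contribute at most $\sqrt\mu$, by Cauchy–Schwarz. Now use (1). ∎

*Note (the plane).* Askey's theorem says that $(1-|x|)_+^\alpha$ is positive definite on $\mathbb R^k$ when $\alpha\ge(k+1)/2$; see [12]. Take $k=2$ and $\alpha=10$, and periodize this function over $2\mathbb Z^2$. The result is continuous, agrees with the original on the unit disc, and has non-negative Fourier coefficients. Its constant coefficient is $\frac{2\pi}{4}\int_0^1r(1-r)^{10}\,dr=\pi/264$. Hence Lemma 7 and Theorem 1 hold with $264/\pi$ in place of $R$. They also hold with this constant for $\alpha<10$, since $g$ is then larger.

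*Note (renormalized score).* Suppose that the internal and external vectors are each rescaled to sum to one. As Theorem 2 controls $\|\mathbf b-\mathbf c\|_1$, it gives the same upper bounds when $\mu$ is bounded away from 0 and 1.

The lower bounds still hold in the worst case. Given a matching $\mathcal M$ on the communities, put $Y_i=\sqrt{B_{ij}}$ at the end $i$ of each pair $ij\in\mathcal M$ with the larger value of $X$, and put zero elsewhere. Then (7) shows that the rescaled external entries $\bar b$ satisfy $\sum_{\mathcal M}\bar b_{i,j}^{1/2}\le\sqrt{3R}$. Now let the external edges of $G$ be spread equally along a cycle through all communities. A cycle is a union of three matchings, so the external divergence is at least $1-\sqrt{27R/\ell}$.

### A.2 From Plans to Embeddings

We design the model at the level of sites. We must then check that rounding to whole vertices, removing loops and solving for the weights change little.

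**Lemma 8.** *Suppose that $V$ is split into groups, that $g_{uv}=1$ within each group, and that in each group the largest degree is less than the sum of the others. Then the weights exist and are unique.*

*Proof.* Each group has at least three vertices. Apply the existence theorem of [1] to each group. This gives a symmetric matrix $S$ with row sums $\pi_u$ that is positive on pairs of distinct vertices of the same group and zero elsewhere. Then
$$\Phi(\varphi):=\sum_{u\ne v}g_{uv}e^{\varphi_u+\varphi_v}-2\sum_u\pi_u\varphi_u\ \ge\sum_{u,v:\,S_{uv}>0}\big(e^{\varphi_u+\varphi_v}-S_{uv}(\varphi_u+\varphi_v)\big).$$
The sums $\varphi_u+\varphi_v$ within groups determine $\varphi$ linearly. Hence $\Phi$ is strictly convex and has bounded sublevel sets, so it has exactly one critical point. The critical point equations are the equations for the weights $x_u=e^{\varphi_u}$. ∎

A *plan* consists of a finite set $Z$ of sites, volumes $m_{z,i}\ge0$ with $m_z:=\sum_im_{z,i}>0$, and a symmetric non-negative matrix $F$ on $Z$ with row sums $m_z$, such that
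$$\sum_{z,z'}F_{zz'}\,\frac{m_{z,i}}{m_z}\,\frac{m_{z',j}}{m_{z'}}=\Gamma_{ij}\qquad\text{for all }i,j.\tag{8}$$
Summing over $j$ gives $\sum_zm_{z,i}=\rho_i$. The *size* of the plan is the number $s$ of non-zero volumes $m_{z,i}$.

**Lemma 9.** *Let $0<\varepsilon,\gamma\le1$ and $\eta=\gamma\varepsilon/20$. Take a plan with $s\pi_{\max}\le\eta^2$. There is an assignment $u\mapsto z(u)\in Z\cup\{*\}$, using $*$ and at least one other site, with the following property.*

*Let $K$ be any symmetric non-negative matrix on $Z\cup\{*\}$ with unit diagonal. Suppose that there are numbers $X_z>0$ such that, for $z,z'\in Z$,*
$$F_{zz'}\le X_zX_{z'}K_{zz'},\qquad X_z^2\ge\gamma m_z,$$
$$\sum_{z,z'\in Z}X_zX_{z'}K_{zz'}\le1+\varepsilon,\qquad\sum_{z\in Z}X_zK_{z*}\le\varepsilon.$$
*Then the model with kernel $g_{uv}=K_{z(u)z(v)}$ is well defined, and $\|B-\Gamma\|_1\le4\sqrt\varepsilon$.*

*Proof.* **The assignment.** Let $s_z$ be the number of $i$ with $m_{z,i}>0$. Call $z$ *active* if $m_z\ge s_z\pi_{\max}/\eta$. The other sites stay empty. Their planned volume is at most $s\pi_{\max}/\eta\le\eta$ in total.

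For each active $z$ and each $i$, send unassigned vertices of $C_i$ to $z$, stopping just before their volume $\hat m_{z,i}$ would exceed $(1-\eta)m_{z,i}$. No community is exhausted, because $\sum_zm_{z,i}=\rho_i$. Each target is missed by at most $\pi_{\max}$, so an active site receives volume $\hat m_z\ge(1-2\eta)m_z$.

The remaining vertices go to $*$, which receives volume $\hat m_*\in[\eta,3\eta]$. Every vertex now satisfies $\pi_u\le2\eta\,\hat m_{z(u)}$. In particular, Lemma 8 applies and the model matrix $P$ exists.

**A matrix on the occupied sites.** Let $F'_{zz'}=F_{zz'}\hat m_z\hat m_{z'}/(m_zm_{z'})$, with a zero row and column at $*$. Its row sums are at most $\hat m_z$. Since $ab\ge a+b-1$ on $[0,1]^2$, its total mass is at least $1-2\hat m_*\ge1-6\eta$. Add diagonal entries $e_z\ge0$ to obtain a matrix $N$ with row sums exactly $\hat m_z$. Then $\sum_ze_z\le6\eta$.

Put $X_*=\sqrt{\hat m_*}\le1/2$ and $M_{zz'}=X_zX_{z'}K_{zz'}$. The total mass of $M$ is at most $1+2\varepsilon+3\eta$. Off the diagonal, $N\le M$. On the diagonal, $N_{zz}\le X_z^2+e_z$ and $N_{zz}\le\hat m_z\le X_z^2/\gamma$. Therefore
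$$\sum_{z,z'}N_{zz'}\ln\frac{N_{zz'}}{M_{zz'}}\le\sum_zN_{zz}\frac{e_z}{X_z^2}\le\frac{6\eta}{\gamma}.\tag{9}$$

**A matrix on the vertices.** For each occupied site $z$, partition the circle $\mathbb R/\mathbb Z$ into arcs $I_u$ of length $\pi_u/\hat m_z\le2\eta$, one for each vertex at $z$. Let $\omega_{uv}$ be the area of the set of pairs in $I_u\times I_v$ at circular distance more than $2\eta$. Then $\omega_{uu}=0$ and $\omega_{uv}\le|I_u||I_v|$. The sum of $\omega_{uv}$ over the vertices $v$ of any one site is $(1-4\eta)|I_u|$.

Writing $z=z(u)$ and $z'=z(v)$, define
$$Q_{uv}=\frac{N_{zz'}\,\omega_{uv}}{1-4\eta},\qquad\tilde P_{uv}=M_{zz'}|I_u||I_v|\ \ (u\ne v),\qquad\tilde P_{uu}=0.$$
The matrix $Q$ is symmetric, has zero diagonal and has row sums $\pi_u$. Its mass on the pair of sites $(z,z')$ is $N_{zz'}$.

Let $D(Q\|\tilde P)=\sum\big(Q\ln(Q/\tilde P)-Q+\tilde P\big)\ge0$ be the generalized relative entropy. By (9),
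$$D(Q\|\tilde P)\le\ln\frac1{1-4\eta}+\frac{6\eta}\gamma+2\varepsilon+3\eta\le\frac{14\eta}{\gamma}+2\varepsilon\le3\varepsilon.$$

**Comparison with the model.** Both $P$ and $\tilde P$ are symmetric rescalings of $g$, so $\ln(P_{uv}/\tilde P_{uv})$ has the form $\varphi_u+\varphi_v$ on their common support. As $P$ and $Q$ have the same row sums, $\sum Q\ln(P/\tilde P)=\sum P\ln(P/\tilde P)$. This yields Csiszár's identity [13],
$$D(Q\|\tilde P)=D(Q\|P)+D(P\|\tilde P).$$
Pinsker's inequality now gives $\|P-Q\|_1\le\sqrt{6\varepsilon}$.

The probability distribution $Q'_{uv}=N_{zz'}|I_u||I_v|$ dominates $(1-4\eta)Q$, so $\|Q-Q'\|_1\le8\eta$. The matrix of sums of $Q'$ over the blocks $C_i\times C_j$ dominates the matrix with entries
$$\sum_{z,z'\in Z}F_{zz'}\frac{\hat m_{z,i}\,\hat m_{z',j}}{m_zm_{z'}}.$$
So does $\Gamma$, by (8). The displayed matrix has mass at least $1-6\eta$, so the block sums of $Q'$ are within $12\eta$ of $\Gamma$. Altogether, $\|B-\Gamma\|_1\le\sqrt{6\varepsilon}+20\eta\le4\sqrt\varepsilon$. ∎

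### A.3 Sufficiency

**Lemma 10.** *If $\alpha>0$ is not an integer, then for every $\varepsilon>0$ there is a gadget satisfying (3). Its vectors have non-negative coordinates and positive inner products.*

*Proof.* Let $r=\lfloor\alpha\rfloor+2$. For $S\subseteq\{1,\dots,r\}$ let $v_S=(1,\mathbf 1_S)\in\mathbb R^{r+1}$, so that $\langle v_S,v_T\rangle=1+|S\cap T|$. For $i,j\in\{0,1\}$, let $e_{ij}$ be the sum of $\langle v_S,v_T\rangle^\alpha$ over all $S,T$ with $|S|\equiv i$ and $|T|\equiv j\pmod2$.

Treating each element separately gives the polynomial identity $\sum_{S,T}(-1)^{|S|+|T|}x^{|S\cap T|}=(x-1)^r$. Hence
$$e_{00}+e_{11}-2e_{01}=\sum_{j=0}^r(-1)^{r-j}\binom rj(1+j)^\alpha.$$
The right side is an $r$-th finite difference of $x^\alpha$. It equals $\alpha(\alpha-1)\cdots(\alpha-r+1)\xi^{\alpha-r}$ for some $\xi>1$. No factor vanishes and only $\alpha-r+1$ is negative, so the difference is negative. Therefore
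$$\lambda:=\frac{\sqrt{e_{00}e_{11}}}{e_{01}}\le\frac{e_{00}+e_{11}}{2e_{01}}<1.$$

Choose $p\ge1$ with $2^\alpha\lambda^p\le\varepsilon/2$. Let $\mathcal L$ consist of the $p$-tuples of even sets, and $\mathcal R$ of the $p$-tuples of odd sets. For $a=(S_1,\dots,S_p)$ put
$$v_a=v_{S_1}\otimes\cdots\otimes v_{S_p},\qquad t_a=v_a/|v_a|,\qquad y_a=|v_a|^\alpha.$$
Inner products multiply under tensor products, so (2) gives
$$W(\mathcal L,\mathcal L)\le e_{00}^p,\qquad W(\mathcal R,\mathcal R)\le e_{11}^p,\qquad W(\mathcal L,\mathcal R)\ge2^{-\alpha}e_{01}^p.$$
Thus $\sqrt{W(\mathcal L,\mathcal L)W(\mathcal R,\mathcal R)}/W(\mathcal L,\mathcal R)\le\varepsilon/2$. This ratio does not change if the weights on each side are multiplied by a constant. Choose the two constants so that $W(\mathcal L,\mathcal R)=1/2$ and $W(\mathcal L,\mathcal L)=W(\mathcal R,\mathcal R)$. Then (3) holds. ∎

For the hubs we use graphs of polynomials, as in DeVore [14].

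**Lemma 11.** *Let $\alpha>0$ and $0<\theta\le1$, and let $a_i\ge0$ be finitely many numbers. There are unit vectors $h_i$ with non-negative coordinates, in dimension $O_\alpha(\theta^{-1/\beta})$, such that*
$$\sum_{i\ne j}a_ia_j\langle h_i,h_j\rangle^\alpha\le\theta\Big(\sum_ia_i\Big)^2.$$

*Proof.* It suffices to draw the $h_i$ independently from a distribution for which two independent samples satisfy $\mathbb E\langle h,h'\rangle^\alpha\le\theta$. For $\alpha\le2$, take a uniformly random basis vector in dimension $\lceil1/\theta\rceil$.

For $\alpha>2$, let $r=\lceil\alpha\rceil$ and take a prime $q$ between $r\theta^{-1/\alpha}$ and $2r\theta^{-1/\alpha}$. Choose a uniformly random polynomial of degree less than $r$ over $\mathbb F_q$. Let $h\in\mathbb R^{q^2}$ be the indicator of its graph, divided by $\sqrt q$. Distinct polynomials agree at no more than $r-1$ points, so
$$\mathbb E\langle h,h'\rangle^\alpha\le q^{-r}+\Big(\frac{r-1}q\Big)^\alpha\le\Big(\frac rq\Big)^\alpha\le\theta.\qquad∎$$

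*Proof of Theorem 2.* Follow Section 4.2. Lemma 11 with $a_i=\sqrt{\rho_i}$ and $\theta=\varepsilon/(2Y^2\Lambda)$ gives (4). The gadget is fixed, so the total dimension is $O_{\alpha,\delta}(\Lambda^{1/\beta})$.

Let $K_{zz'}$ be the value of $f$ at the inner product of the two sites, and put $X_{(j,a)}=\sqrt{\rho_j}\,y_a$. Let $F_{zz'}=X_zX_{z'}K_{zz'}$ if $z$ and $z'$ lie on opposite sides of the same hub, and $F_{zz'}=0$ otherwise.

We check that $F$ and the volumes (5) form a plan. The row sum of $F$ at $(j,a)$ is $\rho_j\nu_a=m_{(j,a)}>0$. At hub $j$, the mass of $F$ from left to right is $\rho_j/2$. Each left site has a share $\Gamma_{ij}/\rho_j$ of community $i$, and each right site belongs wholly to community $j$. Hence the left-to-right pairs contribute $\Gamma/2$ to the left side of (8). The reversed pairs contribute its transpose, which is also $\Gamma/2$. So (8) holds, and the plan has size at most $(|\mathcal L|+|\mathcal R|)\ell^2$.

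Next we check the hypotheses of Lemma 9. The bound on $F$ holds by definition. We may take $\gamma=\min(1,\min_ay_a^2/\nu_a)$, which depends only on $\alpha$ and $\delta$. By (3), pairs of sites in the same hub contribute at most $1+\varepsilon/2$ to $\sum X_zX_{z'}K_{zz'}$. Between hubs $i\ne j$, (2) gives $K_{zz'}\le\langle h_i,h_j\rangle^\alpha$, so these pairs contribute at most $\varepsilon/2$ by (4). Also $K_{z*}=0$. Finally, $s\pi_{\max}\le\eta^2$ if $\kappa$ is large enough.

The site $*$ and some other site are occupied, and all inner products are non-negative. Thus $d_{\max}=\sqrt2$, and $K$ is indeed the kernel of the embedding. Lemma 9 gives $\|\mathbf b-\mathbf c\|_1\le4\sqrt\varepsilon=2\delta$. ∎

## B Appendix — Other Exponents and Triangles

### B.1 Integer Exponents

We first show that few vertices can have large weights.

**Lemma 12.** *In every GCL model, the numbers $y_u=\min(x_u^2/\pi_u,1)$ satisfy $\sum_uy_u\le2R$.*

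*Proof.* By the inequality of arithmetic and geometric means,
$$\sum_{u\ne v}y_uy_vg_{uv}=\sum_{u,v}P_{uv}\frac{y_u}{x_u}\frac{y_v}{x_v}\le\sum_u\pi_u\frac{y_u^2}{x_u^2}\le\sum_uy_u.$$
Also $\sum y_u^2\le\sum y_u$. Lemma 7 gives $(\sum y_u)^2\le2R\sum y_u$. ∎

*Proof of Theorem 4.* Implied constants depend only on $\alpha$. Put $\zeta=2R\pi_{\max}$. We will show that for all small $\delta$ the number $\zeta$ is at least a positive constant. We may assume that $\zeta<1$.

Let $U_i=\{u\in C_i:x_u^2\le\pi_u\}$. Lemma 12 gives $\sum_u\min(x_u^2,\pi_u)\le\zeta$. So the vertices outside the sets $U_i$ have volume at most $\zeta$, and those inside satisfy $\sum x_u^2\le\zeta$.

For a function $\chi$ on pairs of vertices, write
$$[\chi]_{ij}=\sum_{u\in U_i,\,v\in U_j}x_ux_v\chi_{uv}^\alpha,$$
including the terms with $u=v$. Scale so that $d_{\max}=1$, and let $\tau_{uv}=1-d_{uv}^2$. By (6),
$$B_{12}\le[\tau]_{12}+\zeta,\qquad[\tau]_{ij}\le2^\alpha(B_{ij}+\zeta).\tag{10}$$

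Let $X_i=\sum_{u\in U_i}x_u$. By the symmetry of the hypothesis, we may assume that $X_4$ is the largest of these numbers. It is positive since $\zeta<1$. Move the origin to $\sum_{v\in U_4}x_v\mathcal E(v)/X_4$, and define
$$t_{uv}=2\langle\mathcal E(u),\mathcal E(v)\rangle,\qquad\psi_u=\sum_{v\in U_4}\frac{x_v}{X_4}\tau_{uv},\qquad\bar\psi=\sum_{u\in U_4}\frac{x_u}{X_4}\psi_u.$$
Expanding the squared distances gives $\tau_{uv}=t_{uv}+\psi_u+\psi_v-\bar\psi$. Hence $|\tau_{uv}-t_{uv}|\le\sigma_{uv}$, where $\sigma_{uv}=\psi_u+\psi_v+\bar\psi$.

Jensen's inequality gives $\sum_{u\in U_i}x_u\psi_u^\alpha\le[\tau]_{i4}/X_4$ and $\bar\psi^\alpha\le[\tau]_{44}/X_4^2$. Since every $X_i$ is at most $X_4$,
$$[\sigma]_{ij}\le3^\alpha\big([\tau]_{i4}+[\tau]_{j4}+[\tau]_{44}\big).\tag{11}$$

Since $\tau\ge0$, we have $t\ge-\sigma$, and so $\max(t,0)^\alpha\le t^\alpha+\sigma^\alpha$. Therefore, entry by entry,
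$$\tau^\alpha\le2^\alpha(t^\alpha+2\sigma^\alpha),\qquad t^\alpha\le2^\alpha(\tau^\alpha+\sigma^\alpha).\tag{12}$$
As $\alpha$ is a positive integer, the matrix $(t_{uv}^\alpha)$ is positive semidefinite by the Schur product theorem. Thus $2[t]_{12}\le[t]_{11}+[t]_{22}$. Combining this with (10)–(12) yields
$$B_{12}=O\big(B_{11}+B_{22}+B_{14}+B_{24}+B_{44}+\zeta\big).\tag{13}$$

If $\Delta_\alpha\le\delta$, then (1) gives $\sum_e(\sqrt{c_e}-\sqrt{b_e})^2\le2\delta$. By Cauchy–Schwarz, $\|B-\Gamma\|_1\le\sqrt{8\delta}$. So $B_{12}\ge\frac14-O(\sqrt\delta)$, while the five entries on the right of (13) are $O(\sqrt\delta)$. For small $\delta$, this forces $\zeta$ to be at least a positive constant. Decreasing $\delta$ if necessary, we get $\zeta\ge2\delta$, as required. ∎

### B.2 Weak Communities

*Proof of Theorem 5.* The hypothesis says that $\Gamma$ is diagonally dominant. We use Kaykobad's decomposition of such matrices [15].

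For each pair $i<j$ with $\Gamma_{ij}>0$, create a site with volume $2\Gamma_{ij}$ from each of $C_i$ and $C_j$. For each $i$, create a site with volume $\Gamma_{ii}-\sum_{j\ne i}\Gamma_{ij}$ from $C_i$, omitting it if this volume is zero. Let $F$ be diagonal, with $F_{zz}=m_z$. The site of a pair $i<j$ contributes $\Gamma_{ij}$ to each of the entries $(i,i)$, $(i,j)$, $(j,i)$, $(j,j)$ in (8). So this is a plan, of size at most $\ell^2$.

Apply Lemma 9 with $X_z=\sqrt{m_z}$, $\gamma=1$ and $\varepsilon=\delta^2/4$. The condition $s\pi_{\max}\le\eta^2$ holds by assumption, and $\sum_zX_z^2=1$. It remains to make the off-diagonal entries of $K$ small.

For (a), put the sites, including $*$, at distinct points of the line so that the two extreme sites are occupied. All off-diagonal entries of $K$ tend to zero as $\alpha\to\infty$.

For (b), note that $(\sum_zX_z)^2\le\ell^2$. Put the sites at the vectors given by Lemma 11 with $a_z=X_z$ and $\theta=\varepsilon/\ell^2$. Put $*$ at a unit vector in a new coordinate, and use (2).

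In both cases, Lemma 9 and (1) give $\Delta_\alpha\le\delta$. ∎

### B.3 Triangles

*Proof of Theorem 6.* With $y_u$ as in Lemma 12, we claim that
$$\frac{P_{uv}}{\pi_u\pi_v}\le\frac{y_u}{\pi_u}+\frac{y_v}{\pi_v}.$$
If $y_u=1$ or $y_v=1$, this follows from $P_{uv}\le\min(\pi_u,\pi_v)$. Otherwise it follows from $P_{uv}\le x_ux_v$ and the inequality of arithmetic and geometric means.

Multiply by $P_{uv}$ and sum. The matrix $S_{uv}=P_{uv}/\sqrt{\pi_u\pi_v}$ then satisfies $\operatorname{tr}S^2\le2\sum y_u\le4R$. It is symmetric and similar to a stochastic matrix, so its eigenvalues lie in $[-1,1]$. Hence $\operatorname{tr}S^3\le4R$. The expected number of edges between $u$ and $v$ is $\sqrt{w_uw_v}\,S_{uv}$. So the expected number of triangles in question is at most $\frac16d^3\operatorname{tr}S^3\le\frac23d^3R$.

For the example, we choose $\ell=\Omega_\alpha(k^\beta)$ unit vectors in $\mathbb R^k$ with non-negative coordinates, two of them orthogonal, such that $\langle h_i,h_j\rangle^\alpha\le1/(4\ell)$ for $i\ne j$. For $\alpha\le2$, take the standard basis. For $\alpha>2$, take a prime $q\in[\sqrt k/2,\sqrt k]$ and $r=\lceil\alpha\rceil$. Use $\ell=\lfloor(q/r)^\alpha/4\rfloor$ distinct polynomials from the proof of Lemma 11, including the constants 0 and 1.

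Place $d+1$ vertices of degree $d$ at each $h_i$. By Lemma 8 the weights exist and are unique, so they are constant on each group. Let $\xi_i=\sqrt{2|E|}\,x_u$ for $u$ in group $i$. The degree equation gives $d\xi_i^2\le d$. Thus all $\xi_i\le1$, and all edge probabilities are at most 1. The same equation then gives $d\le d\xi_i^2+(d+1)/4$, so $\xi_i^2\ge1/2$. The expected number of triangles is therefore at least $\frac\ell8\binom{d+1}3=\Omega_\alpha(d^3k^\beta)$. ∎

## References

[1] B. Kamiński, P. Prałat, F. Théberge. An unsupervised framework for comparing graph embeddings. arXiv:1906.04562, 2019.

[2] B. Kamiński, Ł. Kraiński, P. Prałat, F. Théberge. A multi-purposed unsupervised framework for comparing embeddings of undirected and directed graphs. arXiv:2112.00075, 2021.

[3] A. Dehghan-Kooshkghazi, B. Kamiński, Ł. Kraiński, P. Prałat, F. Théberge. Evaluating node embeddings of complex networks. arXiv:2102.08275, 2021.

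[4] R. DeWolfe. Leveraging non-linear dimension reduction and random walk co-occurrence for node embedding. arXiv:2602.24069, 2026.

[5] C. Seshadhri, A. Sharma, A. Stolman, A. Goel. The impossibility of low rank representations for triangle-rich complex networks. Proc. Natl. Acad. Sci. USA 117 (2020); arXiv:2003.12635.

[6] S. Chanpuriya, C. Musco, K. Sotiropoulos, C. E. Tsourakakis. Node embeddings and exact low-rank representations of complex networks. arXiv:2006.05592, 2020.

[7] A. Stolman, C. Levy, C. Seshadhri, A. Sharma. Classic graph structural features outperform factorization-based graph embedding methods on community labeling. arXiv:2201.08481, 2022.

[8] J. Lin. Divergence measures based on the Shannon entropy. IEEE Trans. Inform. Theory 37 (1991), 145–151.

[9] C. H. FitzGerald, R. A. Horn. On fractional Hadamard powers of positive definite matrices. J. Math. Anal. Appl. 61 (1977), 633–642.

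[10] N. Alon. Problems and results in extremal combinatorics I. Discrete Math. 273 (2003), 31–53.

[11] T. Leinster, M. W. Meckes. Maximizing diversity in biology and beyond. Entropy 18 (2016), 88.

[12] T. Gneiting. Criteria of Pólya type for radial positive definite functions. Proc. Amer. Math. Soc. 129 (2001), 2309–2318.

[13] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. Ann. Probab. 3 (1975), 146–158.

[14] R. A. DeVore. Deterministic constructions of compressed sensing matrices. J. Complexity 23 (2007), 918–925.

[15] M. Kaykobad. On nonnegative factorization of matrices. Linear Algebra Appl. 96 (1987), 27–33.
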